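\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{One Potential Is Enough:\\A Short Regret Proof for Mismatch-Corrected Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mismatch-corrected bandit learns from a cheap, biased reward and removes the bias with a limited number of audits. Saadi, Mhanna, F\'eraud, and Lecorv\'e proved that a sliding-window version, which paces its audits at a fixed rate $q$, has regret of order $\sqrt{\Gamma_TT\log T}$ over $T$ rounds with $\Gamma_T$ abrupt changes. Their proof couples the remaining budget with a hypergeometric process and bounds the lower tail of that process. We give a simpler proof of their finite-horizon theorem, for the same policy and under the same assumptions. The whole analysis of the budget is replaced by a one-step inequality for a single potential, checked by averaging over two outcomes. The argument is self-contained and also improves the bound. The pacing factor $2/q$ becomes $1/q$, and an additive term $8/q$ disappears. Their stationary guarantee improves in the same way.
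\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

Training data for a large model are often chosen by watching how a small model responds to them. The small model may prefer the wrong data, so its advice has to be checked from time to time against the large one. Saadi et al.~\cite{saadi2026} describe this situation as a bandit problem with a free proxy reward and a target reward that is seen only on \emph{audited} rounds. In their policy SW-MC-Paced, a gate requests audits, and each request is granted with probability $\pi_t$, the ratio of the remaining budget to the remaining time. Their main result~\cite[Theorem~2]{saadi2026} states that, with $K$ arms, $\Gamma_T$ changes, and a window of length $\tau$,
\begin{equation}
\mathbb{E}[R_T]\le\Delta_{\max}\Big(T_0+\Gamma_T\tau+\frac8q+\delta T
+K\Big\lceil\frac{T}{\tau}\Big\rceil\Big(H^p+1+\frac2q\big(H^\beta+1\big)\Big)\Big).
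\label{eq:original}
\end{equation}
Here $\Delta_{\max}$ is the largest gap, $T_0$ the length of a warm-up, $q$ the budget per round, and $\delta$ a confidence parameter. The thresholds $H^p$ and $H^\beta$ are the numbers of pulls and of audits that suffice to rule out an arm.

Most of~\eqref{eq:original} comes from the usual analysis of sliding-window UCB. The difficulty is that a wrong arm may be played again and again while it waits for its audits. The probability $\pi_t$ of getting one depends on all past spending, and it can fall to zero.

The proof in~\cite{saadi2026}, the only one we know of, shows that $\pi_t$ is rarely below $q/2$. It couples the budget with that of a policy whose gate is always open, and computes that this second policy audits a uniformly random set of rounds. It then passes from the hypergeometric law to the binomial law by Hoeffding's comparison theorem, applies a Chernoff bound, and sums the tails over time. Finally, it separates granted from refused requests and splits the latter according to whether $\pi_t\ge q/2$.

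All of these steps can be dropped, because the regret depends only on an expected waiting time. With $b$ audits left for $h\ge b$ rounds, the natural price of one audit is $(h+1)/(b+1)$ rounds. We multiply this price by the number of audits that an arm still needs. In expectation, the product never increases, and it falls by at least one whenever the arm waits. Its initial value therefore bounds the total wait.

\paragraph{Contributions.}
\begin{itemize}
\item We bound the expected number of requests needed to collect a given number of audits, for any gate and any adaptively chosen set of requests (Lemma~\ref{lem:pacing}). The proof is one conditional expectation, and the constant is exact.
\item We deduce~\eqref{eq:original} in a stronger form, with $1/q$ in place of $2/q$, with $\delta$ in place of $\delta T$, and without the term $8/q$ (Section~\ref{sec:piecewise}). The only probabilistic tools are conditioning, Markov's inequality, and a union bound.
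\item We recover the stationary upper bounds of~\cite{saadi2026} by the same argument, again with smaller constants (Section~\ref{sec:stationary}).
\end{itemize}

%======================================================================
\section{Related Work}
\label{sec:related}

\paragraph{Bandits with proxies and audits.}
The model, the policy, and the thresholds $H^p$ and $H^\beta$ are due to Saadi et al.~\cite{saadi2026}. So is the observation that a suboptimal pull either has a small pull count, or opens the gate and has a small audit count. We reprove it in Lemma~\ref{lem:pull}. Budgeted reward queries are also studied by Efroni et al.~\cite{efroni2021} and, with a surrogate reward, by Lee and Kosorok~\cite{lee2026}. Like Saadi et al., Lee and Kosorok handle a hard budget by bounding the query probability from below on a likely event.

\paragraph{Non-stationary bandits and budget pacing.}
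Garivier and Moulines~\cite{garivier2011} extended the analysis of UCB~\cite{auer2002} to sliding windows. From them we take the removal of the rounds that follow a change, the round-by-round treatment of estimation failures, and the counting in blocks of length $\tau$. Wu et al.~\cite{wu2015} analyze spending at the rate ``remaining budget over remaining time'' in constrained contextual bandits, and they too use hypergeometric tails. Our argument needs neither the law of the remaining budget nor a tail bound for it.

\paragraph{Sampling without replacement.}
When its gate is always open, the pacing rule is the sequential sampling method of Fan et al.~\cite{fan1962}. It is classical that the first of $b\ge1$ items selected among $h$ has mean position $(h+1)/(b+1)$; see Vitter~\cite{vitter1984}. A closely related ratio, with the same added one in the denominator, is the supermartingale behind the knockoff filter~\cite{barber2015}. Bounding an expected duration by the initial value of a potential is the standard additive drift argument~\cite{he2001}. What we add is a potential built from these ideas that remains valid under an adaptive gate, with other arms drawing on the same budget, and after the budget has run out.

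%======================================================================
\section{Problem Formulation}
\label{sec:problem}

\paragraph{Feedback and budget.}
We use the setting of~\cite{saadi2026}, with $K\ge2$ arms and $T$ rounds. At round $t$, the learner picks an arm $A_t$ and an audit indicator $Q_t\in\{0,1\}$. It then sees a proxy reward $Y_t$ and, if $Q_t=1$, a target reward $Z_t$. The total number of audits may not exceed an integer $B$. For arm $k$, the two rewards have means $p_t(k)$ and $r_t(k)$, and the mismatch is $\beta_t(k)=r_t(k)-p_t(k)$. Let $\mathcal{F}_t$ be generated by everything observed or drawn before round $t$, together with $A_t$.

\begin{assumption}[Piecewise-stationary feedback]
\label{ass:model}
The means are deterministic, and they differ from those of the previous round only at $\Gamma_T$ rounds, called breakpoints. Each round has a unique maximizer $k_t^\star$ of $r_t$. Given the past and the decisions $(A_t,Q_t)$, the noises
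\[
Y_t-p_t(A_t),\qquad Z_t-Y_t-\beta_t(A_t),\qquad Z_t-r_t(A_t)
\]
are sub-Gaussian with scales $\sigma_p$, $\sigma_\beta$, and $\sigma_r$. That is, a noise $\xi_t$ of scale $\sigma$ satisfies $\mathbb{E}[e^{\lambda\xi_t}\mid\mathcal{F}_t,Q_t]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}

\paragraph{Objective.}
The gap of arm $k$ at round $t$ is $r_t(k_t^\star)-r_t(k)$. We write $\Delta$ and $\Delta_{\max}$ for the smallest and largest positive gaps over all arms and rounds. The regret is $R_T=\sum_{t=1}^T\big(r_t(k_t^\star)-r_t(A_t)\big)$.

%======================================================================
\section{Mismatch-Corrected Bandits}
\label{sec:method}

This section recalls the policies of~\cite{saadi2026}. Their parameters are integers $m_0,\tau\ge1$, a threshold $\rho_q>0$, and $\delta\in(0,1)$. The first $T_0=Km_0$ rounds form a warm-up, with $m_0$ audited pulls of each arm. Throughout, $T_0<B\le T$, and we set
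\[
B'=B-T_0,\qquad T'=T-T_0,\qquad q=B'/T'\in(0,1].
\]

\subsection{Index and Confidence Radii}

Let $W_t=\{u\ge1:t-\tau\le u<t\}$ be the window at round $t$. It contains $N_t(k)$ pulls of arm $k$, of which $M_t(k)$ are audited. The estimator $\hat p_t(k)$ averages $Y_u$ over these pulls. The estimators $\hat\beta_t(k)$ and $\hat r_t(k)$ average $Z_u-Y_u$ and $Z_u$ over the audited ones. Their radii are
\[
c^p_t(k)=\sigma_p\sqrt{\frac{2\ell}{N_t(k)}},\qquad
c^\beta_t(k)=\sigma_\beta\sqrt{\frac{2\ell}{M_t(k)}},\qquad
c^r_t(k)=\sigma_r\sqrt{\frac{2\ell}{M_t(k)}}.
\]
An estimator without samples has an arbitrary value and an infinite radius. Omitting the argument $k$, the confidence bounds are
\begin{align*}
U_t&=\min\{\hat p_t+\hat\beta_t+c^p_t+c^\beta_t,\ \hat r_t+c^r_t\},\\
L_t&=\max\{\hat p_t+\hat\beta_t-c^p_t-c^\beta_t,\ \hat r_t-c^r_t\}.
\end{align*}
For $t>T_0$, the arm $A_t$ maximizes $U_t$. SW-MC-Paced takes $\ell=\log(6KT\tau/\delta)$. Its cumulative version, MC-Paced, takes $\tau=T$ and $\ell=\log(6KT/\delta)$.

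\subsection{Query Gate and Audit Pacing}

For $t>T_0$, an audit is requested when the gate
\begin{equation}
G_t=\mathbf{1}\Big\{L_t(A_t)\le\max_{j\ne A_t}U_t(j)\Big\}\,
\mathbf{1}\big\{c^\beta_t(A_t)\ge\rho_q\,c^p_t(A_t)\big\}
\label{eq:gate}
\end{equation}
equals one. With $b_t=B-\sum_{u<t}Q_u$ audits and $h_t=T-t+1$ rounds left, the decision is
\begin{equation}
Q_t=G_t\,\mathbf{1}\{V_t\le\pi_t\},\qquad \pi_t=\min\{1,b_t/h_t\},
\label{eq:paced}
\end{equation}
where $V_t$ is uniform on $(0,1)$ and independent of $\mathcal{F}_t$.

%======================================================================
\section{Analysis}
\label{sec:analysis}

We state two lemmas and then apply them without breakpoints (Section~\ref{sec:stationary}) and with breakpoints (Section~\ref{sec:piecewise}). The two applications are independent of each other. Complete proofs are given in Appendix~\ref{app:proofs}.

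The first lemma is the new ingredient, and the only place where the budget matters. It holds for any $\mathcal{F}_t$-measurable gate $G_t$.

\begin{lemma}[Price of pacing]
\label{lem:pacing}
Let the audits follow~\eqref{eq:paced}. For $T_0<t\le T$, let $e_t\in\{0,1\}$ be $\mathcal{F}_t$-measurable with $e_t\le G_t$, and call round $t$ \emph{marked} if $e_t=1$. Suppose that, for a constant $H\ge0$, every marked round is preceded by at most $H$ audited marked rounds. Then
\[
\mathbb{E}\Big[\sum_{t>T_0}e_t\Big]\le(H+1)\,\frac{T'+1}{B'+1}\le\frac{H+1}{q}.
\]
\end{lemma}

The right-hand side is the mean number of tosses of a coin of bias $q$ needed to obtain $H+1$ successes, when $H$ is an integer. In this sense, the hard budget costs nothing compared with granting requests independently at rate $q$. The first inequality is attained for every integer $H<B'$ (Appendix~\ref{app:pacing}).

The second lemma collects the UCB part of the argument, which follows~\cite{garivier2011,saadi2026}. For $d>0$, let
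\[
H^p(d)=\frac{8(1+\rho_q)^2\sigma_p^2\,\ell}{d^2},\qquad
H^\beta(d)=\frac{8(1+\rho_q)^2\sigma_\beta^2\,\ell}{\rho_q^2\,d^2}.
\]
A round $t>T_0$ is \emph{good} if the means do not vary over $W_t\cup\{t\}$. Let $\mathcal{E}_t$ be the event that, for all arms $k$, the estimators $\hat p_t(k)$, $\hat\beta_t(k)$, $\hat r_t(k)$ differ from $p_t(k)$, $\beta_t(k)$, $r_t(k)$ by at most their radii.

\begin{lemma}[Suboptimal pulls]
\label{lem:pull}
Under Assumption~\ref{ass:model}, every good round $t$ has $\mathbb{P}(\mathcal{E}_t^c)\le6K\tau e^{-\ell}$. On $\mathcal{E}_t$, if the arm $k=A_t$ has gap at least $d>0$, then
\[
\text{\upshape(a)}\quad N_t(k)\le H^p(d),\qquad\text{or}\qquad
\text{\upshape(b)}\quad G_t=1\ \text{ and }\ M_t(k)\le H^\beta(d).
\]
\end{lemma}

Pulls of type (a) are few because each of them raises $N_t(k)$. Pulls of type (b) are the marked rounds of Lemma~\ref{lem:pacing}.

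\subsection{Stationary Case}
\label{sec:stationary}

When $\Gamma_T=0$, let $k^\star$ be the best arm and $\Delta_k$ the gap of arm $k$.

\begin{theorem}[MC-Paced without breakpoints]
\label{thm:stationary}
Under Assumption~\ref{ass:model} with $\Gamma_T=0$, the regret of MC-Paced obeys
\[
\mathbb{E}[R_T]\le\sum_{k\ne k^\star}\Delta_k\Big(m_0+H^p(\Delta_k)+\frac{H^\beta(\Delta_k)}{q}\Big)+\delta\Delta_{\max}T.
\]
\end{theorem}

This implies~\cite[Theorem~3]{saadi2026}, which has $m_0+2$ in place of $m_0$, the factor $2/q$, and an extra term $8\Delta_{\max}/q$. The proof also gives the pathwise regret decomposition~\cite[Theorem~1]{saadi2026}, as noted in Appendix~\ref{app:stationary}.

\subsection{Piecewise-Stationary Case}
\label{sec:piecewise}

We now come to the main theorem. As in~\eqref{eq:original}, write $H^p=H^p(\Delta)$ and $H^\beta=H^\beta(\Delta)$.

\begin{theorem}[SW-MC-Paced with breakpoints]
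\label{thm:main}
Under Assumption~\ref{ass:model}, for all $m_0\ge1$, $T_0<B\le T$, and $\tau\ge1$, the regret of SW-MC-Paced obeys
\[
\mathbb{E}[R_T]\le\Delta_{\max}\Big(T_0+\Gamma_T\tau+\delta
+K\Big\lceil\frac{T}{\tau}\Big\rceil\Big(H^p+1+\frac{H^\beta+1}{q}\Big)\Big).
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The proof applies Lemma~\ref{lem:pacing} once for each arm and each block of $\tau$ rounds. There is no need to know how much budget is left when a block begins. The lemma covers the whole horizon, and the rounds outside the block are simply unmarked. Tuning the window gives the rate of~\cite[Corollary~1]{saadi2026}.

\begin{corollary}
\label{cor:rate}
Fix $m_0$, and suppose that $T\ge6K$ and $1\le\Gamma_T\le T$. With $\delta=1/T$ and $\tau=\lceil\sqrt{T\log T/\Gamma_T}\rceil$, SW-MC-Paced has $\mathbb{E}[R_T]=O\big(\Delta_{\max}C_q\sqrt{\Gamma_TT\log T}\big)$, where
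\[
C_q=1+\frac Kq+\frac{K(1+\rho_q)^2}{\Delta^2}\Big(\sigma_p^2+\frac{\sigma_\beta^2}{q\rho_q^2}\Big).
\]
\end{corollary}

%======================================================================
\section{Limitations and Conclusion}
\label{sec:conclusion}

\paragraph{Limitations.}
The simplification concerns the budget, and the UCB part of the proof is essentially the known one. We bypass the tail bound on the remaining budget in~\cite[Lemma~1]{saadi2026} and do not reprove it. The constant of Lemma~\ref{lem:pacing} is exact over all gates, but we do not claim that the regret bound is optimal. As in~\cite{saadi2026}, the noise scales are known and the tuned window depends on $\Gamma_T$.

\paragraph{Conclusion.}
The regret of a paced policy can be bounded without showing that its audit probability stays large. It suffices to multiply the number of audits still needed by the current price of an audit, and to follow this product for one round. With that inequality in hand, the analysis of SW-MC-Paced is the usual block count for sliding-window UCB, with each required audit charged $1/q$ rounds.

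%======================================================================
\appendix

\section{Proofs}
\label{app:proofs}

The proof of the main theorem consists of Sections~\ref{app:pacing}, \ref{app:pull}, and~\ref{app:main}.

\subsection{Proof of Lemma~\ref{lem:pacing}}
\label{app:pacing}

For $T_0<t\le T+1$, define the usable budget, the price, and the number of audits still needed by
\[
a_t=\min\{b_t,h_t\},\qquad x_t=\frac{h_t+1}{a_t+1},\qquad s_t=H+1-\sum_{T_0<u<t}e_uQ_u .
\]
By hypothesis, $s_t\ge1$ on marked rounds. It decreases only on those rounds, and by at most one. Hence $s_t\ge e_t$ for $t\le T$, and $s_{T+1}\ge0$. We claim that
\begin{equation}
\mathbb{E}[s_{t+1}x_{t+1}\mid\mathcal{F}_t]\le s_tx_t-e_t\qquad(T_0<t\le T).
\label{eq:drift}
\end{equation}
We omit the index $t$ while checking this.

\emph{Closed gate.} If $G=0$, then $e=0$, both $s$ and $b$ stay the same, and $x=\max\{1,(h+1)/(b+1)\}$ cannot increase.

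\emph{Open gate.} If $G=1$, an audit occurs with probability $a/h$. It turns $(s,a,h)$ into $(s-e,a-1,h-1)$, so the price becomes $h/a$. A refusal has probability $(h-a)/h$ and requires $a=b<h$. It leads to $(s,a,h-1)$, so the price becomes $h/(a+1)$. Therefore
\begin{equation}
\mathbb{E}[s_{t+1}x_{t+1}\mid\mathcal{F}_t]
=(s-e)\,\mathbf{1}\{a>0\}+s\,\frac{h-a}{a+1}
\le(s-e)+s(x-1)=sx-e.
\label{eq:open}
\end{equation}

Taking expectations in~\eqref{eq:drift} and summing over $t$ gives
\[
\mathbb{E}\Big[\sum_{t>T_0}e_t\Big]\le s_{T_0+1}\,x_{T_0+1}=(H+1)\,\frac{T'+1}{B'+1}.
\]
The last fraction is at most $T'/B'=1/q$ because $B'\le T'$. \qed

\paragraph{Equality case.}
Let $H<B'$ be an integer, keep the gate open, and mark all post-warm-up rounds until $H+1$ of them have been audited. Then $s_t\le b_t\le h_t$ throughout. Thus $a_t=0$ forces $s_t=e_t=0$, so \eqref{eq:open} is always an equality, and $s_{T+1}=0$. The first bound of the lemma is attained.

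\subsection{Proof of Lemma~\ref{lem:pull}}
\label{app:pull}

\emph{Concentration.} Fix an arm and one of its three estimators, with noise $\xi_u$ of scale $\sigma$. We may assume $\sigma>0$, since otherwise the noise vanishes. Let $I_u$ indicate that round $u$ contributes to this estimator, and put $C=\sum_{u\in W_t}I_u$ and $S=\sum_{u\in W_t}I_u\xi_u$. Since $t$ is good, the estimation error is $S/C$ whenever $C\ge1$. Each $I_u$ is a function of $(A_u,Q_u)$, so successive conditioning gives
\[
\mathbb{E}\big[\exp(\lambda S-\lambda^2\sigma^2C/2)\big]\le1\qquad\text{for all real }\lambda.
\]
For $1\le n\le\tau$, take $\lambda=\pm\sqrt{2\ell/n}/\sigma$. On the event $\{C=n,\ \pm S>\sigma\sqrt{2\ell n}\}$ the exponent exceeds $\ell$, so this event has probability at most $e^{-\ell}$ by Markov's inequality. There are two signs, $\tau$ values of $n$, and $3K$ estimators. Hence $\mathbb{P}(\mathcal{E}_t^c)\le6K\tau e^{-\ell}$.

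\emph{The two types.} On $\mathcal{E}_t$, every arm $j$ has $L_t(j)\le r_t(j)\le U_t(j)$. Since $k$ maximizes $U_t$,
\[
L_t(k)\le r_t(k)+d\le U_t(k_t^\star)\le U_t(k)\le r_t(k)+2c^p_t(k)+2c^\beta_t(k).
\]
As $k_t^\star\ne k$, the first factor of~\eqref{eq:gate} equals one. With $\varepsilon=d/(2+2\rho_q)$, the same chain gives $c^p_t(k)+c^\beta_t(k)\ge\varepsilon+\rho_q\varepsilon$. If (a) fails, then $N_t(k)>H^p(d)=2\sigma_p^2\ell/\varepsilon^2$, so $c^p_t(k)<\varepsilon$. It follows that
\[
c^\beta_t(k)>\rho_q\varepsilon>\rho_q\,c^p_t(k).
\]
Thus $G_t=1$ and $M_t(k)\le2\sigma_\beta^2\ell/(\rho_q\varepsilon)^2=H^\beta(d)$, including when $M_t(k)=0$. This is (b). \qed

\subsection{Proof of Theorem~\ref{thm:stationary}}
\label{app:stationary}

All rounds $t>T_0$ are good and have $\mathbb{P}(\mathcal{E}_t^c)\le\delta$. Those on which $\mathcal{E}_t$ fails therefore cost at most $\delta\Delta_{\max}T$ in expectation. Fix $k\ne k^\star$. Apart from these rounds and its $m_0$ warm-up pulls, each pull of $k$ has type (a) or (b) with $d=\Delta_k$.

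At the pulls of type (a), the counts $N_t(k)$ are distinct positive integers, so there are at most $H^p(\Delta_k)$ of them. Mark every round $t>T_0$ with $A_t=k$ that satisfies (b). The count $M_t(k)$ includes a warm-up audit, so a marked round is preceded by at most $H^\beta(\Delta_k)-1$ audited marked rounds. If this number is negative, no round is marked. Otherwise Lemma~\ref{lem:pacing} bounds the expected number of marked rounds by $H^\beta(\Delta_k)/q$. Multiply by $\Delta_k$ and sum over $k$. \qed

\paragraph{Pathwise form.}
At the audited marked rounds, the counts $M_t(k)$ are also distinct positive integers, so at most $H^\beta(\Delta_k)$ marked rounds are audited. On $\bigcap_{t>T_0}\mathcal{E}_t$, arm $k$ is therefore pulled at most $m_0+H^p(\Delta_k)+H^\beta(\Delta_k)+\Phi_T(k)$ times, where $\Phi_T(k)$ counts its refused requests. This count does not use~\eqref{eq:paced}, so it holds with or without pacing, and it implies~\cite[Theorem~1]{saadi2026}.

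\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

It suffices to bound the expected number of suboptimal pulls and multiply by $\Delta_{\max}$.

\emph{Discarded rounds.} The warm-up has $T_0$ rounds. A later round that is not good lies in $\{u,\dots,u+\tau-1\}$ for some breakpoint $u$, which accounts for at most $\Gamma_T\tau$ rounds. By Lemma~\ref{lem:pull}, the expected number of good rounds on which $\mathcal{E}_t$ fails is at most $6KT\tau e^{-\ell}=\delta$. Every other suboptimal pull satisfies (a) or (b) with $d=\Delta$.

\emph{One arm in one block.} Cut the horizon into $\lceil T/\tau\rceil$ intervals of length at most $\tau$. Fix one such block and an arm $k$, and consider the post-warm-up pulls of $k$ in this block. The window of each of them contains all the earlier ones.

The $j$-th of these pulls thus has $N_t(k)\ge j-1$, so at most $H^p+1$ of them satisfy (a). Mark those that satisfy (b). This is an $\mathcal{F}_t$-measurable condition, and it implies $G_t=1$. A marked round $t$ is preceded by at most $M_t(k)\le H^\beta$ audited marked rounds. By Lemma~\ref{lem:pacing}, the expected number of marked rounds is at most $(H^\beta+1)/q$.

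Summing over the $K\lceil T/\tau\rceil$ pairs of an arm and a block, and adding the discarded rounds, proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\Lambda=\sqrt{\Gamma_TT\log T}$. The hypotheses give $\log T\ge1$ and $\tau\le T$, hence $\ell=\log(6KT^2\tau)\le4\log T$. Consequently
\[
K\Big(H^p+1+\frac{H^\beta+1}{q}\Big)=O(C_q\log T),\qquad
\Big\lceil\frac T\tau\Big\rceil\le\frac{2T}{\tau}\le\frac{2\Lambda}{\log T}.
\]
Moreover, $\Gamma_T\tau\le\Lambda+\Gamma_T\le2\Lambda$ and $T_0+\delta\le m_0C_q$. Substituting in Theorem~\ref{thm:main} gives $\mathbb{E}[R_T]=O(\Delta_{\max}C_q\Lambda)$. \qed

%======================================================================
\end{document}
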